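# Under SETH, a rigidity rank determines the optimal accuracy exponent for systems of sums of affine ratios of fixed type

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study several weighted sums of affine ratios over one polytope. The type of such a system consists of the matrix $W$ of weights and a matrix $A$ recording the linear dependencies among the denominators. The numerators are arbitrary affine functions, and the ratios are scaled to lie in $[-1,1]$. To each type we attach an integer $\rho$, defined by a partition formula that generalizes the rank of a graph in planar rigidity theory. For every fixed type, we approximate the whole outcome set within $\epsilon$ in time $\epsilon^{-(\rho-1)/2}$ times a polynomial in the input length and $\log(1/\epsilon)$. In the same time we approximate the Pareto front, or minimize any fixed Lipschitz semialgebraic function of the sums. Under the Strong Exponential Time Hypothesis (SETH), the exponent is optimal for every type, already for the Pareto front and for one concave quadratic function of the sums. A lower bound with the same exponent holds unconditionally for separation oracle queries.

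**Keywords:** sum of affine ratios; multiobjective fractional programming; outer space; Dilworth truncation; computational complexity

**Mathematics Subject Classification:** 90C26, 90C29, 90C32, 90C60

## 1. Introduction

We consider the vector sum of affine fractional functions

$$
F(z)=\sum_{l=1}^{q} w_l\,\frac{h_l(z)}{g_l(z)}\in\mathbb R^m,\qquad g_l(z)=a_l\cdot g(z),\qquad z\in\Lambda .
$$

The nonzero rational vectors $w_l\in\mathbb R^m$ and $a_l\in\mathbb R^p$ are the columns of matrices $W$ and $A$. We call $(W,A)$ the *type* and keep it fixed. The input, of length $L$, consists of a nonempty polytope $\Lambda\subset\mathbb R^n$ given by inequalities, affine functions $h_l$, and an affine map $g:\mathbb R^n\to\mathbb R^p$, all rational. No $g_l$ vanishes on $\Lambda$. We choose units so that $|w_l|\le1$ and $|h_l/g_l|\le1$ on $\Lambda$, where $|\cdot|$ is the Euclidean norm.

For $m=1$, minimizing $F$ is the classical sum of ratios problem [1, 2], which is NP-hard already for two ratios [3]. For larger $m$, the model includes multiobjective problems, problems with sums of ratios in their constraints, and generalized fractional programs $\min\psi(F(z))$ [4]. Ratios and denominators may be shared among the sums in any pattern.

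Existing global methods include branch-and-bound algorithms [1, 5, 6] and approximation schemes [7–9]. Li, Feng, Jiao and Shang [1] search the outer space of reciprocal denominators. They obtain an iteration estimate of order $\epsilon^{-q}$ for one sum, and propose generalized fractional programs as the next problem. Exponents equal to half a dimension are known for indefinite quadratic programs [10] and for the approximation of convex bodies [11, 12]. The set $F(\Lambda)$, however, is in general not convex.

These results raise a basic question: how small can the outer space of a given system be made, and what does it cost to search it? We answer it for every type. For $B\subseteq\{1,\dots,q\}$, let $r_W(B)$ and $r_A(B)$ be the ranks of the corresponding columns, and put

$$
\rho=\min_{\mathcal P}\ \sum_{B\in\mathcal P}\bigl(r_W(B)+r_A(B)-1\bigr),\tag{1}
$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,q\}$ into nonempty blocks. Thus $1\le\rho\le q$.

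By a *simplex* we mean the convex hull of at most $q+1$ points of $\Lambda$. An *$\epsilon$-cover* is a list of simplices such that, for every $z^*\in\Lambda$, one of them contains a point $z$ with $|F(z)-F(z^*)|\le\epsilon$. An *$\epsilon$-Pareto cover* requires only $F_i(z)\le F_i(z^*)+\epsilon$ for all $i$. In statements about running time, the vertices must be rational, with length polynomial in $L$ and $\log(1/\epsilon)$.

We compute an $\epsilon$-cover in time

$$
\epsilon^{-(\rho-1)/2}\,\mathrm{poly}(L,\log(1/\epsilon))\tag{2}
$$

(Theorems 1 and 2). Under SETH, no type admits a smaller exponent, even for Pareto covers (Theorem 3). The same exponent is an unconditional lower bound on separation queries (Theorem 4). To our knowledge, no such classification was available. It is symmetric: exchanging the weights and the denominators leaves the exponent unchanged.

Formula (1) itself is classical. It is a Dilworth truncation, which Lovász interpreted geometrically [13] and Lovász and Yemini applied to planar rigidity [14]. It can be evaluated in polynomial time [15], and it gives the dimension of a Hadamard product of two linear spaces [16]. Our contribution is its identification with the complexity of fractional programming.

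Several ingredients of the proofs also have precedents. Sampling the boundary of an enclosing body comes from [11, 12], and projective normalization from [17]; see also [18]. Our subproblem is modelled on Minty's parametrization [19] and on the representation of monotone operators by skew-symmetric saddle functions [20]. The hard instances develop Matsui's use of linearized products [3], with local distributions as in [21].

Section 2 constructs the convex subproblem. Section 3 presents the algorithm and analyzes it. Section 4 proves the lower bounds and evaluates the exponent for several types. Section 5 concludes.

## 2. Equivalent system and its convex subproblem

We first normalize the denominators. Put

$$
\chi_l=\frac{\max_\Lambda|g_l|}{\min_\Lambda|g_l|},\qquad N_0=\prod_{l=1}^q\bigl(1+\lfloor\log_2\chi_l\rfloor\bigr).
$$

For fixed $q$, the number $N_0$ is polynomial in $L$. Splitting the range of each $|g_l|$ into intervals of ratio two divides $\Lambda$ into at most $N_0$ polytopes, which we treat separately. Multiplying $a_l$ and $h_l$ by the same nonzero number changes neither $F$ nor $\rho$. Hence, through Theorem 1, we assume

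$$
1\le g_l\le2,\qquad |h_l|\le2\qquad\text{on }\Lambda.\tag{3}
$$

Fix a partition $\mathcal P$ attaining (1). In each block $B$, choose a basis $(w_i)_{i\in I_B}$ of largest volume among the vectors $w_l$, $l\in B$. Choose a basis $(a_j)_{j\in J_B}$ in the same way. By Cramer's rule, for $l\in B$,

$$
w_l=\sum_{i\in I_B}c_{li}w_i,\qquad g_l=\sum_{j\in J_B}d_{lj}g_j,\qquad |c_{li}|,|d_{lj}|\le1 .
$$

For $i\in I_B$, set $f_i=\sum_{l\in B}c_{li}h_l/g_l$. Write $f_B=(f_i)_{i\in I_B}$ and $f=(f_B)_{B\in\mathcal P}$. Since $F=\sum_i f_iw_i$,

$$
|F(z)-F(z^*)|\le\|f(z)-f(z^*)\|_1.\tag{4}
$$

Select $j_B\in J_B$, and define

$$
g_B=g_{j_B},\qquad \tau_B(z)=\Bigl(\frac{g_j(z)}{g_B(z)}\Bigr)_{j\in J_B\setminus\{j_B\}},\qquad t_l(\tau)=d_{lj_B}+\sum_{j\ne j_B}d_{lj}\tau_j .
$$

Then $t_l(\tau_B(z))=g_l(z)/g_B(z)$. Consider the polytope

$$
D_B=\{(\tau,\mu):\ \tfrac12\le t_l(\tau)\le2\ \ (l\in B),\quad \mu\in[-1,1]^{I_B}\}.
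$$

Its points have $r_W(B)+r_A(B)-1$ coordinates, each of absolute value at most $2$. For $z\in\Lambda$ and $\pi=(\tau,\mu)\in D_B$, let

$$
\Phi_B(z,\pi)=\sum_{l\in B}\frac{\sum_{i\in I_B}c_{li}\mu_i}{t_l(\tau)}\cdot\frac{h_l(z)}{g_B(z)} .
$$

By construction,

$$
\Phi_B\bigl(z,(\tau_B(z),\mu)\bigr)=\mu\cdot f_B(z).\tag{5}
$$

The coefficients are bounded and $t_l\ge1/2$. So there is an integer $C\ge1$, depending only on $q$, that bounds the norms of the gradient and the Hessian of $\Phi_B(z,\cdot)$ on $D_B$.

The variables of the subproblem range over the polytope

$$
\Theta=\{\theta=(z,u):\ z\in\Lambda,\quad |u_i|\le g_B(z)\ \ (B\in\mathcal P,\ i\in I_B)\}.
$$

To $\theta$ we associate $\pi_B=(\tau_B(z),\,u_B/g_B(z))\in D_B$. Primes, bars and stars on $\theta$ carry over to $z$ and $\pi_B$.

Our outer space is $\mathbb R^\rho$, with points $y=(y_B)_{B\in\mathcal P}$ indexed like $(\pi_B)_{B\in\mathcal P}$. Define

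$$
G_B(\theta,\theta';y)=\Phi_B(z,\pi'_B)-\Phi_B(z',\pi_B)+C|\pi_B-y_B|^2-C|\pi'_B-y_B|^2,
$$

$$
H_y(\theta,\theta')=\sum_{B\in\mathcal P}g_B(z)\,g_B(z')\,G_B(\theta,\theta';y).
$$

Note that $H_y(\theta,\theta')=-H_y(\theta',\theta)$. The factors $g_B(z)g_B(z')$ allow each block to use its own projective normalization. The next lemma shows that interpolation in the outer space causes only a second-order error.

**Lemma 1.** Take finitely many $\theta^k\in\Theta$ and $y^k\in\mathbb R^\rho$, with $\|y^k-y^{k'}\|_\infty\le\delta$ for all $k,k'$. Let $\bar\theta=\sum_k\nu_k\theta^k$ be a convex combination. Then there is $\hat y$, each of whose coordinates is a convex combination of the corresponding coordinates of the $y^k$, such that

$$
H_{\hat y}(\bar\theta,\theta')\le\sum_k\nu_kH_{y^k}(\theta^k,\theta')+8C\rho\delta^2\qquad\text{for all }\theta'\in\Theta .
$$

*Proof.* Fix $B$. Let $\mathbb E$ denote the average over $k$ with weights $\nu_kg_B(z^k)/g_B(\bar z)$, and set $\hat y_B=\mathbb Ey_B^k$.

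If an affine function of $\theta$ is divided by $g_B(z)$, the value of the quotient at $\bar\theta$ is the $\mathbb E$-average of its values at the $\theta^k$. Therefore

$$
\bar\pi_B=\mathbb E\pi_B^k,\qquad \Phi_B(\bar z,\pi'_B)=\mathbb E\Phi_B(z^k,\pi'_B).
$$

Put $U=\pi_B^k-\bar\pi_B$ and $V=y_B^k-\hat y_B$. Both have mean zero. Taylor's theorem gives

$$
\mathbb E\Phi_B(z',\pi_B^k)\le\Phi_B(z',\bar\pi_B)+\tfrac C2\mathbb E|U|^2 .
$$

Expanding the squares gives

$$
\mathbb E\bigl[|\pi_B^k-y_B^k|^2-|\pi_B'-y_B^k|^2\bigr]
=|\bar\pi_B-\hat y_B|^2-|\pi_B'-\hat y_B|^2+\mathbb E\bigl[|U|^2-2U\cdot V\bigr].
$$

Hence

$$
\mathbb EG_B(\theta^k,\theta';y^k)-G_B(\bar\theta,\theta';\hat y)\ge C\,\mathbb E\bigl[\tfrac12|U|^2-2U\cdot V\bigr]\ge-2C\,\mathbb E|V|^2 .
$$

Multiply by $g_B(\bar z)g_B(z')\le4$ and sum over $B$. The blocks have $\rho$ coordinates in total, and each coordinate of $V$ has absolute value at most $\delta$. This proves the claim. □

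For $y\in\mathbb R^\rho$, the subproblem is

$$
\mathrm{CP}(y):\qquad \min_{\theta\in\Theta}\ \max_{\theta'\in\Theta}H_y(\theta,\theta').
$$

**Lemma 2.** $\mathrm{CP}(y)$ is a convex program with optimal value zero. For rational $y$, a rational $\eta$-optimal point of $\Theta$ can be found in time polynomial in $L$, the length of $y$, and $\log(1/\eta)$.

*Proof.* Lemma 1 with $\delta=0$ shows that $H_y$ is convex in $\theta$. By skew-symmetry it is concave in $\theta'$ and vanishes on the diagonal. The minimax theorem now gives

$$
0\le\min_\theta\max_{\theta'}H_y=\max_{\theta'}\min_\theta H_y\le0 .
$$

We use a standard consequence of the ellipsoid method [22, Section 4.3]. Suppose that a convex function on a rational polytope has a known Lipschitz bound of polynomial encoding length, and can be evaluated to any prescribed number of bits in polynomial time. Then it can be minimized to any prescribed number of bits in polynomial time.

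By (3), the rational function $H_y$ has such a Lipschitz bound on $\Theta\times\Theta$. One application of this result evaluates the inner maximum. A second application minimizes it. □

## 3. Global algorithm, convergence, and complexity

### 3.1. Outer space boundary algorithm

Let $Y=[-3,3]^\rho$ and $0<\epsilon<1$. Subproblems are solved only on the boundary of $Y$.

**Step 0.** Set $N=\lceil24\sqrt{C\rho/\epsilon}\,\rceil$ and $\delta=6/N$, so that $8C\rho\delta^2\le\epsilon/2$. Find a point $z^0\in\Lambda$.

**Step 1.** Take the standard (Freudenthal) triangulation of the grid of mesh $\delta$ in $Y$, and restrict it to $\partial Y$. This gives $2\rho!\,N^{\rho-1}$ boundary simplices, each of $\ell_\infty$-diameter at most $\delta$.

**Step 2.** For every boundary vertex $y$, compute an $(\epsilon/2)$-optimal solution $\theta^y=(z^y,u^y)$ of $\mathrm{CP}(y)$.

**Step 3.** For every boundary simplex with vertices $y^1,\dots,y^\rho$, output $\mathrm{conv}\{z^0,z^{y^1},\dots,z^{y^\rho}\}$.

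The subproblems in Step 2 are independent of one another.

### 3.2. Convergence analysis

**Theorem 1.** Under (3), the output is an $\epsilon$-cover.

*Proof.* Triangulate $Y$ by joining each boundary simplex to the origin. Let $\zeta:Y\to\Lambda$ be the continuous piecewise affine map with $\zeta(0)=z^0$ and $\zeta(y)=z^y$ at the boundary vertices. Its image is the union of the output simplices.

Fix $z^*\in\Lambda$, and define a continuous map $e:Y\to\mathbb R^\rho$ by

$$
e_B(y)=\bigl(\tau_B(z^*)-\tau_B(\zeta(y)),\ \ f_B(\zeta(y))-f_B(z^*)\bigr).
$$

By Brouwer's theorem, $y\mapsto\mathrm{proj}_Y(y+e(y))$ has a fixed point $\bar y$. Write $e=e(\bar y)$ and $\bar z=\zeta(\bar y)$. For every coordinate $j$,

$$
e_j\ne0\quad\Longrightarrow\quad\bar y_j=3\,\mathrm{sgn}(e_j).\tag{6}
$$

If $e=0$, then $F(\bar z)=F(z^*)$ by (4), and we are done.

Otherwise $\bar y\in\partial Y$. Write $\bar y=\sum_k\nu_ky^k$ as a convex combination, with positive weights, of vertices of one boundary simplex. Put $\bar\theta=\sum_k\nu_k\theta^{y^k}$, whose $z$-component is $\bar z$. Lemmas 1 and 2 give $\hat y$ with

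$$
H_{\hat y}(\bar\theta,\theta')\le\epsilon\qquad\text{for all }\theta'\in\Theta.\tag{7}
$$

If $\bar y_j=\pm3$, then every $y_j^k$ equals $\bar y_j$. Hence (6) also holds with $\hat y$ in place of $\bar y$.

Write $\bar\pi_B=(\tau_B(\bar z),\bar\mu_B)$. For $i\in I_B$, define

$$
\mu_i^*=\begin{cases}\mathrm{sgn}\bigl(f_i(\bar z)-f_i(z^*)\bigr),&f_i(\bar z)\ne f_i(z^*),\\ \bar\mu_i,&\text{otherwise}.\end{cases}
$$

Let $\theta^*=(z^*,u^*)\in\Theta$ with $u_B^*=g_B(z^*)\mu_B^*$, and put $\Delta_B=\pi_B^*-\bar\pi_B$. Whenever a coordinate $\Delta_j$ is nonzero, $e_j$ is nonzero and has the same sign. Thus $\hat y_j\Delta_j=3|\Delta_j|$ for every $j$. Since the coordinates of $\bar\pi_B$ and $\pi_B^*$ have absolute value at most $2$,

$$
|\bar\pi_B-\hat y_B|^2-|\pi_B^*-\hat y_B|^2=\Delta_B\cdot(2\hat y_B-\bar\pi_B-\pi_B^*)\ge2\|\Delta_B\|_1 .
$$

By (5) and the gradient bound,

$$
\Phi_B(\bar z,\pi_B^*)\ge\mu_B^*\cdot f_B(\bar z)-C|\Delta_B|,\qquad
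\Phi_B(z^*,\bar\pi_B)\le\mu_B^*\cdot f_B(z^*)+C|\Delta_B| .
$$

Together, the last three inequalities give

$$
G_B(\bar\theta,\theta^*;\hat y)\ge\mu_B^*\cdot\bigl(f_B(\bar z)-f_B(z^*)\bigr)=\|f_B(\bar z)-f_B(z^*)\|_1 .
$$

Since $g_B\ge1$, (7) yields $\|f(\bar z)-f(z^*)\|_1\le\epsilon$. The theorem follows from (4). □

### 3.3. Complexity results

We now drop assumption (3).

**Theorem 2.** Fix a type $(W,A)$.

**(i)** An $\epsilon$-cover with $O(N_0\epsilon^{-(\rho-1)/2})$ simplices can be computed from $O(N_0\epsilon^{-(\rho-1)/2})$ convex subproblems. The implied constants depend only on $q$. The running time is (2).

**(ii)** Let $\psi:\mathbb R^m\to\mathbb R$ be a fixed semialgebraic function, defined over $\mathbb Q$ and Lipschitz on the ball of radius $q$ about the origin. An $\epsilon$-minimizer of $\psi\circ F$ on $\Lambda$ can be computed in time (2).

*Proof.* For (i), apply Theorem 1 and Lemma 2 to each of the at most $N_0$ pieces of $\Lambda$.

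For (ii), let $M\ge1$ be a Lipschitz constant of $\psi$, and compute an $\epsilon/(2M)$-cover. One of its simplices contains an $(\epsilon/2)$-minimizer. It remains to minimize $\psi\circ F$ within $\epsilon/2$ on each simplex.

In barycentric coordinates, this problem involves a fixed number of variables and a fixed number of polynomials of fixed degree. Sentences of this format over the reals are decidable in polynomial time [23]. Bisection on the value and then on the coordinates gives a rational $(\epsilon/2)$-minimizer in polynomial time per simplex. □

**Remark 1.** The same cover handles a feasible constraint $F(z)\in Q$, where $Q$ is a fixed closed semialgebraic set defined over $\mathbb Q$. Searching the simplices gives a point whose outcome is within $O(\epsilon)$ of $Q$ and whose value is at most the constrained optimum plus $O(\epsilon)$.

## 4. Hard instances and comparisons

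The exponent is zero when $\rho=1$. For the lower bounds we therefore assume $d=\rho-1\ge1$.

### 4.1. A test problem for every type

The algorithm uses a best partition in (1). The following theorem converts the same number into a supply of independent nonconvex directions.

**Lovász's theorem** [13]; see also [14, 15]. Let $\Omega_1,\dots,\Omega_q$ be nonzero subspaces of a finite-dimensional real vector space. For every linear hyperplane $\mathcal H$ whose normal lies outside a certain proper algebraic set,

$$
\dim\sum_{l=1}^q(\Omega_l\cap\mathcal H)=\min_{\mathcal P}\sum_{B\in\mathcal P}\Bigl(\dim\sum_{l\in B}\Omega_l-1\Bigr).
$$

Apply it to the planes $\Omega_l=\mathrm{span}\{(w_l,0),(0,a_l)\}$. The right-hand side is then $\rho$. We may take a rational normal $(\lambda,-x)$ with $\lambda>0$ coordinatewise and with all $\lambda\cdot w_l$ and $x\cdot a_l$ nonzero. Put

$$
\hat w_l=\frac{w_l}{\lambda\cdot w_l},\qquad\hat a_l=\frac{a_l}{x\cdot a_l}.
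$$

The vector $(\hat w_l,\hat a_l)$ spans $\Omega_l\cap\mathcal H$. Hence

$$
\dim\mathrm{span}\{(\hat w_l,\hat a_l):1\le l\le q\}=\rho.\tag{8}
$$

**Remark 2.** Fixing the reciprocals $s_l=1/g_l$, as in [1], turns a weighted sum of the objectives into the affine function $\sum_l(\lambda\cdot w_l)s_lh_l$. By (8) and logarithmic differentiation, the coefficient vectors $\bigl((\lambda\cdot w_l)/(x\cdot a_l)\bigr)_l$ form a set of dimension $\rho$. In this sense $\rho$ is the dimension of the outer space of the whole system.

Our test problem has as variables a vector $\xi\in\mathbb R^d$ and a symmetric $d\times d$ matrix $Z$. Put $\Sigma=Z-\xi\xi^{T}$. Call $(\xi,Z)$ *admissible* if all entries of $\xi$ and $Z$ lie in $[0,1]$, and

$$
\Sigma_{jj}\ge0,\qquad|\Sigma_{ij}|\le2\,\mathrm{tr}\,\Sigma\qquad\text{for all }i,j.
$$

**Lemma 3.** There are a system $F(\xi,Z)$ of type $(W,A)$ and a concave quadratic $\psi$, both rational, and a constant $c>0$, such that the following hold at admissible points.

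**(i)** The denominators are nonzero and the ratios lie in $[-1,1]$.

**(ii)** $F$ takes values in a fixed cube on which $\psi$ is increasing in every coordinate.

**(iii)** $\psi(F)\ge c\,\mathrm{tr}\,\Sigma$, and $\psi(F)=0$ when $\Sigma=0$.

*Proof.* For $v\in\mathbb R^q$, put $R=\sum_lv_l\hat w_l$ and $S=\sum_lv_l\hat a_l$. By (8), the map $v\mapsto(R,S)$ has rank $\rho$. Since $\sum_lv_l=\lambda\cdot R$, its restriction to $\sum_lv_l=0$ has rank $d$. Rational orthogonalization therefore gives a linear map $\xi\mapsto v(\xi)$ with

$$
\sum_lv_l=0,\qquad|R|^2+|S|^2=\kappa^2\sum_{j=1}^d\gamma_j\xi_j^2,\qquad\gamma_j>0.\tag{9}
$$

Here $\kappa>0$ is a small rational factor by which we scale $v$. The implied constants below do not depend on it.

For a quadratic polynomial $P(\xi)$, let $\langle P\rangle$ be the affine function of $(\xi,Z)$ obtained by replacing $\xi_i\xi_j$ with $Z_{ij}$. Then $[P]=\langle P\rangle-P(\xi)$ is the pairing of the quadratic part of $P$ with $\Sigma$. Define

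$$
g=x+S-(\hat a_q\cdot S)x,\qquad \hat g_l=\hat a_l\cdot g=1+(\hat a_l-\hat a_q)\cdot S,
$$

$$
F=\sum_{l=1}^q\hat w_l\frac{\langle\hat g_lv_l\rangle}{\hat g_l}+\hat w_q\langle|R|^2\rangle .
$$

Since $\hat g_q=1$, the last term can be included in the $q$th numerator. After the scalar factors are absorbed into the numerators, $F$ has type $(W,A)$.

For $\omega\in\mathbb R^m$, let

$$
\Pi\omega=\omega-(\lambda\cdot\omega)\hat w_q,\qquad\psi(\omega)=\lambda\cdot\omega-|\Pi\omega|^2 .
$$

We have $\hat g_l=1+O(\kappa)$, all ratios are $O(\kappa)$, and $\nabla\psi(0)=\lambda>0$. This proves (i) and (ii) for small $\kappa$.

Next, write

$$
F=R+\Gamma+\hat w_q\langle|R|^2\rangle,\qquad\Gamma=\sum_l\hat w_l\frac{[\hat g_lv_l]}{\hat g_l}.
$$

Admissibility gives $[\hat g_lv_l]=O(\kappa^2\,\mathrm{tr}\,\Sigma)$. Moreover $\sum_l\hat g_lv_l=|S|^2$, because $\sum_lv_l=0$. Therefore

$$
\Gamma=O(\kappa^2\,\mathrm{tr}\,\Sigma),\qquad\lambda\cdot\Gamma=[\,|S|^2]+O(\kappa^3\,\mathrm{tr}\,\Sigma).
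$$

Now use $\lambda\cdot R=0$, $\Pi\hat w_q=0$, $R=O(\kappa)$, $\mathrm{tr}\,\Sigma\le d$ and (9) to obtain

$$
\psi(F)=\lambda\cdot\Gamma+[\,|R|^2]-2R\cdot\Pi\Gamma-|\Pi\Gamma|^2
=\kappa^2\sum_j\gamma_j\Sigma_{jj}+O(\kappa^3\,\mathrm{tr}\,\Sigma).
$$

For small $\kappa$, this proves (iii). □

### 4.2. Lower bounds

SETH [24] states that for every $\eta>0$ there is an $s$ such that satisfiability of CNF formulas with $N$ variables and at most $s$ literals per clause cannot be decided in time $O(2^{(1-\eta)N})$.

**Theorem 3.** Assume SETH. Fix any type with $\rho\ge2$, let $\psi$ be as in Lemma 3, and let $0\le\alpha<(\rho-1)/2$. No deterministic algorithm finds an $\epsilon$-minimizer of $\psi\circ F$ on all instances of this type in time $\epsilon^{-\alpha}\mathrm{poly}(L,\log(1/\epsilon))$. The same holds for computing an $\epsilon$-cover or an $\epsilon$-Pareto cover.

*Proof.* Choose a positive integer $b$ with

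$$
\frac{2\alpha}{d}\Bigl(1+\frac4b\Bigr)<1,\tag{10}
$$

and put $K=2^b$ and $\beta=1/(10K)$.

Given a formula with $N$ variables and at most $s$ literals per clause, let $k=\lceil N/(bd)\rceil$. Encode an assignment in the binary expansions of digits $X_{ji}\in\{0,\dots,K-1\}$, where $1\le j\le d$ and $1\le i\le k$.

A point of $\Lambda$ consists of a probability distribution for each digit and for each pair of distinct digits, with consistent marginals. For each clause, we require the probabilities of its literals to sum to at least one. This is a polytope of polynomial size. If it is empty, which linear programming detects, the formula is unsatisfiable. Otherwise, define the linear functions

$$
\xi_j=\sum_i\beta^i\,\mathbb EX_{ji},\qquad Z_{jj'}=\sum_{i,i'}\beta^{i+i'}\,\mathbb E[X_{ji}X_{j'i'}].
$$

Their values lie in $[0,1]$, and

$$
\Sigma_{jj'}=\sum_{i,i'}\beta^{i+i'}\mathrm{Cov}(X_{ji},X_{j'i'}).
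$$

We check admissibility. Let $X$ be a digit, and let $X^\circ$ be an integer nearest to its mean. Every other value is at distance at least $1/2$ from the mean. Since $X-\mathbb EX$ has mean zero, the value $X^\circ$ contributes at most half of $\mathbb E|X-\mathbb EX|$. Hence

$$
\Pr(X\ne X^\circ)\le4\,\mathrm{Var}X,\qquad\mathbb E|X-\mathbb EX|\le4\,\mathrm{Var}X.\tag{11}
$$

For any other digit $X'$, it follows that

$$
|\mathrm{Cov}(X,X')|=\bigl|\mathbb E[(X-\mathbb EX)(X'-K/2)]\bigr|\le2K\,\mathrm{Var}X.\tag{12}
$$

Put $V_j=\sum_i\beta^{2i}\mathrm{Var}X_{ji}$. For terms with $i\ne i'$, apply (12) with $X$ the digit having the smaller of these two indices, and use $2K\beta/(1-\beta)\le1/4$. For terms with $i=i'$ and $j\ne j'$, bound the covariance by the average of the two variances. This gives

$$
\Sigma_{jj}\ge\tfrac12V_j,\qquad|\Sigma_{jj'}|\le\tfrac34(V_j+V_{j'})\le\tfrac32\,\mathrm{tr}\,\Sigma\quad(j\ne j').
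$$

Thus $(\xi,Z)$ is admissible throughout $\Lambda$, and Lemma 3 supplies an instance of type $(W,A)$.

If the formula is satisfiable, point masses give $\Sigma=0$, so the minimum of $\psi\circ F$ is zero.

Suppose it is unsatisfiable, and take any point of $\Lambda$. The rounded digits $X^\circ$ violate some clause. One literal of that clause has probability at least $1/s$. Its digit therefore differs from its rounding with probability at least $1/s$, and has variance at least $1/(4s)$ by (11). Consequently

$$
\psi(F)\ge\frac{c\,\beta^{2k}}{8s}\qquad\text{throughout }\Lambda.
$$

Take $\epsilon$ to be a sufficiently small constant multiple of this gap. Then an $\epsilon$-minimizer decides satisfiability, and

$$
1/\epsilon=O\bigl(2^{(2N/d)(1+4/b)}\bigr).
$$

By (10), the assumed algorithm runs in time $O(2^{(1-\eta)N})$ for some $\eta>0$ independent of $s$. This contradicts SETH.

Finally, by Lemma 3(ii), an $\epsilon$-Pareto cover of this instance contains an $O(\epsilon)$-minimizer. As in Theorem 2(ii), one can be found in polynomial time per simplex. Every $\epsilon$-cover is an $\epsilon$-Pareto cover, so both remaining assertions follow. □

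A separation oracle for $\Lambda$ either confirms that a query point is feasible or returns a valid inequality that the point violates.

**Theorem 4.** Fix any type with $\rho\ge2$, and let $F$ and $\psi$ be as in Lemma 3. Suppose that $\Lambda$ is a polytope of admissible points, accessible only through a separation oracle. Any randomized algorithm that finds a feasible $\epsilon$-minimizer of $\psi\circ F$ with probability at least $2/3$ needs $\Omega(\epsilon^{-(\rho-1)/2})$ queries in the worst case. The same holds for computing either kind of cover.

*Proof.* For small $\epsilon$, put

$$
N=\bigl\lfloor\sqrt{c/(9\epsilon)}\bigr\rfloor,\qquad T=\{0,1/N,\dots,1\}^d,\qquad P=\mathrm{conv}\{(t,tt^{T}):t\in T\}.
$$

At a point of $P$, the vector $\xi$ and the matrix $\Sigma$ are the mean and covariance of a distribution on $T$. So the point is admissible.

For $t\in T$, consider the affine function and the cap

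$$
\ell_t=\langle|\xi-t|^2\rangle=\mathrm{tr}\,\Sigma+|\xi-t|^2,\qquad P_t=P\cap\{\ell_t<1/(4N^2)\}.
$$

The caps are disjoint, since $|\xi-t|<1/(2N)$ on $P_t$. If $t$ is a grid point nearest to $\xi$, then $|\xi-t|^2\le\mathrm{tr}\,\Sigma$, so $\ell_t\le2\,\mathrm{tr}\,\Sigma$. Outside all the caps we therefore have $\psi(F)\ge c/(8N^2)>\epsilon$.

Let $\Lambda_t$ be the polytope obtained from $P$ by removing every cap except $P_t$. It contains $(t,tt^T)$, so its optimal value is zero. All its $\epsilon$-minimizers lie in $P_t$.

For a query outside $P$, let the oracle return an inequality of $P$ chosen independently of $t$. For a query in a removed cap $P_{t'}$, let it return $\ell_{t'}\ge1/(4N^2)$. Until a query falls in $P_t$, the answers are those that would be given if all caps were removed.

Choose $t$ uniformly, and fix the random bits of an algorithm making at most $Q$ queries. In the run with all caps removed, truncated if it exceeds $Q$ queries, the queries and the output meet at most $Q+1$ caps. For every other $t$, the algorithm fails. Hence $Q+1\ge\frac23(N+1)^d$.

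From either kind of cover, an $O(\epsilon)$-minimizer can be extracted without further queries. This proves the last assertion. □

### 4.3. Comparison of types

Table 1 evaluates (1) for several families. In each row, $(\rho-1)/2$ is attained by Theorem 2 and is optimal for covers under SETH.

**Table 1.** The outer space dimension of some types.

| System | Ratios | $\rho$ |
|---|---|---|
| One sum, denominators of rank $p$ | $q$ | $p$ |
| $m$ ratios with one common denominator, one per objective | $m$ | $m$ |
| $m$ sums sharing $p$ independent denominators | $mp$ | $m+p-1$ |
| $m$ sums and $p$ independent denominators, incidence graph with $k$ components | one per edge | $m+p-k$ |
| Generic $W$ and $A$ | $q$ | $\min\{q,m+p-1\}$ |
| $W$ and $A$ both the oriented incidence matrix of a graph | one per edge | generic planar rigidity rank |

The first row contains the problem of [1]. Here $\psi$ in Lemma 3 is a positive multiple of the identity. So under SETH the optimal exponent for minimizing one sum with unrestricted denominators is $(q-1)/2$. The second row recovers the classical exponent for convex bodies [11, 12].

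The last row is the Lovász–Yemini formula [14]. For a bipartite graph it also applies, after changes of sign, to

$$
F_i(z)=\sum_{j:\ ij\text{ an edge}}\frac{h_{ij}(z)}{g^{(i)}(z)+g^{(j)}(z)},\qquad h_{ij}=h_{ji},
$$

where the $g^{(i)}$ are the coordinates of $g$. On $K_{k,k}$ with $k\ge3$, this system has $k^2$ ratios and $\rho=4k-3$, so its exponent is $2k-2$.

## 5. Conclusions

For every fixed type $(W,A)$, with ratios bounded by one, the outcome set and the Pareto front can be approximated with accuracy exponent $(\rho-1)/2$. This exponent is optimal under SETH, and it is an unconditional lower bound for separation queries. A best partition in (1) yields the algorithm, a generic hyperplane yields the hard instances, and Lovász's theorem shows that the two bounds agree.

The lower bounds use unrestricted affine numerators and one particular function $\psi$. Special numerators or special functions may be easier; for example, the maximum of single ratios can be minimized by bisection and linear programming. The constants grow rapidly with $q$, and we make no claim about numerical performance.
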